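\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Two-Mode Control Barrier Functions: Nested Safety Logic and Safe Stabilization with One Bit of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much discrete logic a controller needs when a safety specification offers incompatible alternatives. We consider smooth control-affine systems with a closed convex input set, and we assume that some smooth feedback has at most countably many equilibria. We prove that this feedback can be paired with one other smooth feedback so that hysteresis between the two solves a given reach-avoid problem, with open target and constraint sets, from every state where it is solvable. Consequently, if a nested $p$-choose-$r$ specification has a compact safe set and each alternative is strictly feasible on its own, then the states that satisfy it strictly are kept safe by a filter with one barrier constraint and one bit of memory. Under local asymptotic controllability, we also obtain a control Lyapunov function that is the minimum of two functions, smooth away from the origin, on the whole safely controllable region. One mode does not suffice in general, and the reach-avoid theorem fails without the assumption on equilibria. The results are existence theorems and do not bound the cost of computing the certificates.
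\end{abstract}

\begin{IEEEkeywords}
Constrained control, Control barrier functions, Hybrid systems, Converse theorems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{afety} specifications often leave a choice. A vehicle may pass an obstacle on either side, and any $r$ out of $p$ robots may guard a region. Control barrier functions (CBFs)~\cite{ames} handle such choices through logical compositions of primitive constraints~\cite{glotfelter,molnar}. The combinatorial CBFs of Ong, Lee, Molnar, Panagou, and Ames~\cite{ong} enforce nested $p$-choose-$r$ logic with a continuous controller and only $p$ inequalities. That work leaves open what to do when the inequalities are incompatible.

Incompatibility is often unavoidable. The extension in~\cite{safespace} relaxes the inequalities of inactive primitives, but the active ones still need a common input, and turning left has no input in common with turning right. Converse theorems are available for sets that a regular feedback keeps safe~\cite{mestres}, while topology can rule out such a feedback~\cite{kvalheim,desa}. The usual remedy is to remember which alternative is being enforced and to switch with hysteresis, as in synergistic Lyapunov and barrier functions~\cite{mayhew,marley}. Applied directly to $p$-choose-$r$ logic, this takes $\binom pr$ modes, and the combinatorial blow-up returns.

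The same issue is classical in stabilization. A smooth control Lyapunov function (CLF) yields a feedback that is continuous away from the origin~\cite{artstein}, and many controllable systems have none. Asymptotically controllable systems do have a semiconcave CLF~\cite{rifford}, which is locally an infimum of a possibly infinite family of smooth functions. They also admit patchy feedbacks~\cite{ancona} and robust hybrid feedbacks~\cite{prieur,goebel}, with one mode for each of countably many patches. These are the closest general results that we know. In another direction, every connected manifold carries a controllable pair of vector fields~\cite{levitt}, but that pair is not required to come from a given control system.

In this paper, we show that two modes suffice, in every dimension and with or without input bounds. We require smooth control-affine dynamics, a closed convex input set, and one smooth feedback with at most countably many equilibria. Any such feedback, even an unsafe one, can serve as the second mode. Theorem~\ref{thm:main} constructs the first mode and a certificate that covers the entire reach-avoid set. Theorem~\ref{thm:filter} and Corollary~\ref{cor:nested} use it to replace nested logic by a $2$-choose-$1$ filter, provided the safe set is compact and each alternative is strictly feasible by itself. Theorem~\ref{thm:clf} treats safe stabilization under local asymptotic controllability, reducing the countable families above to two members. To our knowledge, no general converse theorem with a fixed number of modes was previously available.

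\section{Background}

\subsection{Combinatorial control barrier functions}

We study the system\footnote{Smooth means $C^\infty$. For a vector field $v$, we write $\Phi^v_t$ for its flow, $L_v\psi=\nabla\psi\cdot v$ for the Lie derivative, and $L_v^k$ for its iterates. A $v$-arc is a forward trajectory of $v$ on a compact time interval, possibly of length zero. We write $\dot\psi(x,u)=\nabla\psi(x)\cdot(f(x)+g(x)u)$. A bump is a smooth nonnegative function with compact support. For $q\in\{1,2\}$, we let $\bar q=3-q$.}
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U,
\end{equation}
where $f$ and $g$ are smooth and $U\subseteq\R^m$ is nonempty, closed, and convex. These hypotheses hold throughout.

Let $h_1,\dots,h_p$ be continuously differentiable primitive constraints. The $p$-choose-$r$ pivot $h$ of~\cite{ong} is the $r$-th largest of their values, and nested logic repeats this operation. The safe set is $\Cc=\{h\ge0\}$. Every such pivot has the form
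\begin{equation}\label{eq:pivot}
h(x)=\max_{J\in\Jc}\ \min_{k\in J}h_k(x)
\end{equation}
for a finite family $\Jc$ of index sets, which we call \emph{alternatives}. For $p$-choose-$r$ logic, these are the sets of size $r$.

The barrier condition of~\cite{ong} asks for one input with
\begin{equation}\label{eq:ccbf}
\dot h_k(x,u)>-\alpha\big(h(x)+|h_k(x)-h(x)|\big)\quad\text{for all }k,
\end{equation}
where $\alpha$ is of extended class $\mathcal K$. Where $h=0$, this input must increase every vanishing primitive. We will need only the following weaker property.

\begin{definition}[Separate Feasibility]\label{def:sep}
The pivot~\eqref{eq:pivot} is \emph{separately feasible} if, whenever $J\in\Jc$ and $h(x)=\min_{k\in J}h_k(x)=0$, some $u\in U$ satisfies $\dot h_k(x,u)>0$ for all $k\in J$ with $h_k(x)=0$.
\end{definition}

The input may depend on $J$, so different alternatives need not be compatible.

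\subsection{Steering and feedback}

Let $T\subseteq S$ be open sets. A state can be \emph{steered to $T$ within $S$} if some piecewise constant $U$-valued input takes it into $T$ in finite time without leaving $S$. These states form the open \emph{reach-avoid set} $\Wc(T,S)$. Bounded measurable inputs give the same set, by approximation in $L^1$.

A \emph{feedback} on an open set $X$ is a smooth map $k:X\to U$, and its closed-loop field $f+gk$ is called \emph{admissible}. Convex combinations of admissible fields with smooth weights are admissible. When we say that two admissible fields agree on a set, we mean that their feedbacks do.

\begin{assumption}[Second Mode]\label{as:b}
A feedback $k_2$ on $S$ is given whose field $b=f+gk_2$ has at most countably many zeros in $S$.
\end{assumption}

The assumption holds if some constant input has isolated equilibria. By Sard's theorem, this is the case after almost every constant perturbation of $f$. It also holds if $U=\R^m$ and some column $g_1$ of $g$ never vanishes: take $u_1=(1+\|f\|^2)/\|g_1\|$ and set the other inputs to zero.

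\section{Two-Mode Control Barrier Functions}

Our certificate consists of two smooth functions coupled by linear inequalities. These are of the Lyapunov--Metzler type used for switched linear systems in~\cite{geromel}.

\begin{definition}[Barrier Pair]
Let $T\subseteq\Omega$ be open, and let $v_1,v_2$ be smooth fields on $\Omega$. Smooth functions $\psi_1,\psi_2:\R^n\to[0,\infty)$ form a \emph{barrier pair} for $(v_1,v_2)$ on $\Omega$ with target $T$ if each set $\{\psi_q\ge c\}$, $c>0$, is a compact subset of $\Omega$, and
\begin{equation}\label{eq:pair}
L_{v_q}\psi_q\ge3\psi_q-\psi_{\bar q}\quad\text{on }\Omega\setminus T,\qquad q=1,2.
\end{equation}
The pair is \emph{positive} on a set if both functions are.
\end{definition}

We use the pair with a hysteresis rule as in~\cite{mayhew}. Its only memory is the mode $q$:
\begin{equation}\label{eq:hyst}
\text{replace $q$ by $\bar q$ whenever }\psi_{\bar q}(x)\ge2\psi_q(x).
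\end{equation}

\begin{lemma}[Hysteresis]\label{lem:hyst}
Consider $\dot x=v_q(x)$ with the rule~\eqref{eq:hyst} for a barrier pair. If $\psi_q>c>0$ initially, then the solution reaches a point of $T$ in finite time, after finitely many switches, with $\psi_q>c$ throughout.
\end{lemma}

\begin{proof}
Outside $T$, inequality~\eqref{eq:pair} gives $\dot\psi_q\ge\psi_q$ between switches, and each switch at least doubles $\psi_q$. The state therefore remains in a compact subset of $\Omega$ while it avoids $T$. Since both functions are bounded, this can last only for a finite time and finitely many switches. By continuity, $\psi_q>c$ persists until a point of $T$ is reached.
\end{proof}

The main result is a converse on the largest possible set.

\begin{theorem}[Two Modes Suffice]\label{thm:main}
Let $T\subseteq S$ be open, let Assumption~\ref{as:b} hold, and put $W=\Wc(T,S)$. Then there are a feedback $k_1$ on $W$ and a barrier pair for $(f+gk_1,b)$ on $W$ with target $T$ that is positive on $W$.

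In particular, the controller $u=k_q(x)$ with the rule~\eqref{eq:hyst} takes every state of $W$ into $T$ without leaving $S$, from either initial mode.
\end{theorem}

We build $k_1$ by joining feedbacks across thin layers. A trajectory can become trapped in such a layer, where the blended input is useless, and the second mode serves to release it. The main difficulty occurs where both modes are tangent to the layer. Four lemmas prepare the proof.

\subsection{From paths to certificates}

In the lemmas below, all fields are defined on a fixed open set $X\subseteq S$ that contains the sets under discussion. A \emph{path} for an admissible field $a$ is a finite concatenation of $a$-arcs and $b$-arcs. For open sets $T\subseteq O$, let $\Rc(a;T,O)$ be the set of states from which some path stays in $O$ and ends in $T$.

This set is open. If $N$ is a compact subset of it, finitely many switching schedules serve all points of $N$. Continuous dependence then gives two facts that we use repeatedly:
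\begin{itemize}
\item Paths from all points of $N$ can be chosen to lie in one compact subset of $\Rc(a;T,O)$ and to end in one compact subset of $T$.
\item We have $N\subseteq\Rc(a';T,O)$ whenever $\sup\|a'-a\|$ is small enough.
\end{itemize}

\begin{lemma}[Certificates]\label{lem:cert}
Let $\Omega=\Rc(a;T,O)$, and let $Q\subseteq\Omega$ be compact. There is a barrier pair for $(a,b)$ on $\Omega$ with target $T$ that is positive on $Q$ and has compact support in $\Omega$. There is also a barrier pair that is positive on all of $\Omega$.
\end{lemma}

\begin{proof}
We first attach a function to each arc, in the spirit of the flow tubes of~\cite{ancona}. Consider a $v$-arc in $\Omega$ from $y$ to $y'$ of duration $\tau$. Cut $v$ off outside a relatively compact neighborhood $\Omega'$ of the arc in $\Omega$, so that its flow $\Phi$ is complete. Take $\tau'>\tau$ close to $\tau$. Take a bump $\beta$ with $\beta(y')>0$ and support so small that $\Phi_{-t}(\supp\beta)\subseteq\Omega'$ for $0\le t\le\tau'$. Define
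\[
\varphi(x)=\int_0^{\tau'}\omega(t)\beta(\Phi_t x)\,dt,\qquad
\omega(t)=e^{-4t}\Big(1-\frac t{\tau'}\Big).
\]
Then $\varphi$ is a bump supported in $\Omega'$ with $\varphi(y)>0$. Since $\omega'\le-4\omega$, integration by parts gives
\begin{equation}\label{eq:tube}
L_v\varphi\ge4\varphi-\beta .
\end{equation}

Now fix $x\in\Omega$ and a path from $x$ to $T$ with arcs $1,\dots,\ell$. Construct $(\varphi_j,\beta_j)$ for these arcs in reverse order. Choose $\supp\beta_\ell\subseteq T$. For $j<\ell$, choose $\supp\beta_j\subseteq\{\varphi_{j+1}>0\}$ and scale so that $\beta_j\le\varphi_{j+1}/2$. Let $\psi_1$ be the sum of the $\varphi_j$ over the $a$-arcs, and $\psi_2$ the sum over the $b$-arcs. With $(v_1,v_2)=(a,b)$, inequality~\eqref{eq:tube} gives
\[
L_{v_q}\psi_q\ge4\psi_q-\tfrac12(\psi_1+\psi_2)\quad\text{outside }T.
\]
This is~\eqref{eq:pair} with slack $(\psi_1+\psi_2)/2$. We may therefore add to both functions a small bump that is positive at $x$ and supported in $\{\varphi_1>0\}$. The result is a compactly supported barrier pair that is positive at $x$.

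Sums of pairs satisfy~\eqref{eq:pair} by linearity, so a finite sum proves the first claim. For the second, take countably many pairs whose sets of positivity cover $\Omega$, scale the $j$-th to have $C^j$ norm at most $2^{-j}$, and add them. The sum is smooth. Each of its positive superlevel sets lies in a finite union of the supports and is therefore compact in $\Omega$.
\end{proof}

\subsection{Joining two feedbacks}

We will join an inner field $a$ to an outer field $v$ along a surface $\{\sigma=0\}$. Points where both $v$ and $b$ are tangent to it resemble the two-fold singularities of piecewise smooth systems~\cite{filippov}, and small perturbations need not remove them. Instead, we bend the surface so that $b$ enters the inner side $\{\sigma>0\}$ at every such point.

A smooth function $z$ has \emph{finite type} on a set if $L_bz,\dots,L_b^{n+1}z$ have no common zero there.

\begin{lemma}[Bending the Surface]\label{lem:bend}
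Let $a,v$ be admissible, let $A$ be a compact subset of an open set $O$, and let $\sigma_0$ be smooth. Suppose that $b\ne0$ and $L_a\sigma_0>0$ on $A$. Then there are a smooth function $\sigma$ and an admissible field $w$ such that:
\begin{enumerate}
\item[(i)] $\sigma$ has finite type on $A$;
\item[(ii)] $L_b^2\sigma>0$ at every point of $A$ where $L_w\sigma=0$.
\end{enumerate}
Moreover, $\|\sigma-\sigma_0\|_{C^1}$ and $\sup\|w-v\|$ can be made arbitrarily small, with $w=v$ outside a compact subset of $O$.
\end{lemma}

\begin{proof}
\emph{Step 1: Finite type is dense.} Let $P$ range over the polynomials of degree at most $n+1$. If $b(x)\ne0$, the linear map $P\mapsto(L_b^kP(x))_{k=1}^{n+1}$ is onto, because the powers of $y\mapsto b(x)\cdot(y-x)$ give an invertible triangular matrix. For a smooth $z$, consider the pairs $(x,P)$ with $b(x)\ne0$ and $L_b^k(z+P)(x)=0$ for $1\le k\le n+1$. They form a manifold whose dimension is one less than that of the space of polynomials. Its projection to that space has measure zero. Hence $z+P$ has finite type on $A$ for some arbitrarily small $P$. We multiply $P$ by a fixed cutoff that is supported in $O$ and equals one near $A$.

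\emph{Step 2: Fixing the tangency set in advance.} Let $Y\subseteq O$ be a compact neighborhood of $A$ on which $L_a\sigma_0>0$. Write $\rho_\sigma=L_v\sigma/L_a\sigma$, and fix $\delta>0$. By Step 1, there is a smooth $z$, compactly supported in $O$ and of finite type on $A$, with
\begin{equation}\label{eq:z}
|z-\rho_{\sigma_0}-2\delta|<\delta\quad\text{on }Y.
\end{equation}
Put $z_k=L_b^kz$ and $Z_k=A\cap\{z_0=\dots=z_k=0\}$. These sets are compact, and $Z_{n+1}$ is empty.

\emph{Step 3: Making $L_b^2\sigma$ positive on $Z_0$.} Start from $\sigma=\sigma_0$ and descend from $k=n$ to $k=0$. Suppose that $L_b^2\sigma>0$ on $Z_{k+1}$. Then $z_{k+1}$ has no zero on the compact set $Z_k\cap\{L_b^2\sigma\le0\}$, so for large $M$,
\[
L_b^2\sigma+2Mz_{k+1}^2>0\quad\text{on }Z_k.
\]
Let $\zeta$ be a bump on $\R$ with $\zeta(s)=s^2$ near zero, and set $\chi=M\epsilon^2\zeta(z_k/\epsilon)$. On $Z_k$ we have $L_b^2\chi=2Mz_{k+1}^2$ for every $\epsilon>0$, while $\|\chi\|_{C^1}\to0$ as $\epsilon\to0$. Replacing $\sigma$ by $\sigma+\chi$ makes $L_b^2\sigma$ positive on $Z_k$ at an arbitrarily small $C^1$ cost. After the stage $k=0$, a $C^2$-small perturbation from Step 1 gives (i) and preserves this positivity.

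\emph{Step 4: Matching the field.} Make the perturbations so small that $L_a\sigma>0$ and $|\rho_\sigma-\rho_{\sigma_0}|<\delta$ on $Y$. By~\eqref{eq:z}, $0<z-\rho_\sigma<4\delta$ on $Y$. Let $\nu$ be $z-\rho_\sigma$ times a cutoff with values in $[0,1]$ that equals one on $A$ and is supported in the interior of $Y$. The field
\[
w=\frac{v+\nu a}{1+\nu}
\]
is admissible and within $4\delta\max_Y\|a-v\|$ of $v$. On $A$, we have $(1+\nu)L_w\sigma=zL_a\sigma$. The zeros of $L_w\sigma$ in $A$ are thus exactly the points of $Z_0$, which proves (ii).
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $T\subseteq O\subseteq O'$ be open, let $a,v$ be admissible, and put $\Omega=\Rc(a;T,O)$. Let $Q\subseteq\Omega$ and $N\subseteq\Rc(v;\Omega,O')$ be compact. Then there is an admissible field $a'$ that agrees with $a$ on $Q$, agrees with $v$ outside a compact subset of $O$, and satisfies
\[
N\cup Q\subseteq\Rc(a';T,O').
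\]
\end{lemma}

\begin{proof}
\emph{Step 1: The surface.} Enlarge $Q$ so that, from each point of $N$, some path for $v$ in $O'$ ends in $Q$. Take a compactly supported pair from Lemma~\ref{lem:cert} that is positive on $Q$. By Assumption~\ref{as:b}, we can choose $c>0$ such that $\psi_1>2c$ on $Q$ and $\psi_1\ne c$ at every zero of $b$. By compactness, $b\ne0$ on $\{|\psi_1-c|\le\eta\}$ for some $\eta\in(0,c/3)$. Define
\begin{align*}
I&=T\cup\{\psi_1>2c\}\cup\{\psi_2>2c\},\\
D&=\{\psi_1\ge c-\eta\}\setminus I,\qquad A=D\cap\{\psi_1\le c+\eta\}.
\end{align*}
The set $I$ is open and contains $Q$, so $N\subseteq\Rc(v;I,O')$. The set $D$ is compact, and~\eqref{eq:pair} gives $L_a\psi_1\ge c-3\eta>0$ on $D$. Apply Lemma~\ref{lem:bend} with $\sigma_0=\psi_1-c$, taking the perturbations so small that $|\sigma-\sigma_0|<\eta$, $L_a\sigma>0$ on $D$, and
\begin{equation}\label{eq:outer}
N\subseteq\Rc(w;I,O').
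\end{equation}
Note that $\{\sigma\ge0\}\setminus I\subseteq D$ and $\{\sigma=0\}\setminus I\subseteq A$.

\emph{Step 2: The layer.} Let $\lambda:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For $0<\epsilon<c-\eta$, put
\[
a_\epsilon=w+\lambda(\sigma/\epsilon)(a-w),\qquad R_\epsilon=\Rc(a_\epsilon;T,O').
\]
The field $a_\epsilon$ is admissible and agrees with $v$ outside a compact subset of $O$. It agrees with $a$ on $\{\sigma\ge\epsilon\}$, which contains $\{\psi_1>2c\}$ and hence $Q$. We claim that
\begin{equation}\label{eq:inner}
I\cup\{\sigma>\epsilon\}\subseteq R_\epsilon.
\end{equation}
From a point of $I\setminus T$, start Lemma~\ref{lem:hyst} in a mode with $\psi_q>2c$. The $a$-arcs of the resulting path lie in $\{\psi_1>2c\}$, so they are also $a_\epsilon$-arcs. From a point of $\{\sigma>\epsilon\}\setminus I$, follow $a$. While the state avoids $I$, it lies in $D$, where $\sigma$ increases at a rate bounded away from zero. It therefore enters $I$ without leaving $\{\sigma>\epsilon\}$. This proves~\eqref{eq:inner}.

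\emph{Step 3: The exceptional set.} Let $E$ be the open set of points that have a fixed neighborhood contained in $R_\epsilon$ for all small $\epsilon$. Let $F=O'\setminus E$. By compactness of $N$, it suffices to prove that $N\cap F$ is empty, and then to take $a'=a_\epsilon$ with $\epsilon$ small. The set $F$ has the following properties:
\begin{enumerate}
\item[(a)] $F\subseteq\{\sigma\le0\}\setminus I$;
\item[(b)] a $b$-arc in $O'$ that starts in $F$ stays in $F$;
\item[(c)] a $w$-arc in $O'\cap\{\sigma<0\}$ that starts in $F$ stays in $F$;
\item[(d)] $L_w\sigma\le0$ on $F\cap\{\sigma=0\}$.
\end{enumerate}
Property (a) follows from~\eqref{eq:inner}. The arcs in (b) and (c), and all nearby arcs, are paths for every $a_\epsilon$. If such an arc ends in $E$, it therefore starts in $E$.

For (d), let $x\in F$ with $\sigma(x)=0$, and suppose that $L_w\sigma(x)>0$. Since $x\in A$, also $L_a\sigma(x)>0$. Near $x$, the fields $a_\epsilon$ are uniformly bounded and increase $\sigma$ at a uniform positive rate. For small $\epsilon$, they carry a fixed neighborhood of $x$ into $\{\sigma>\epsilon\}$ within $O'$. Then~\eqref{eq:inner} gives $x\in E$, a contradiction.

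\emph{Step 4: Invariance of the exceptional set.} We use Nagumo's theorem~\cite{aubin}: since $F$ is relatively closed in $O'$ and $w$ is smooth, no $w$-arc in $O'$ leaves $F$, provided that
\begin{equation}\label{eq:nagumo}
\liminf_{s\downarrow0}\frac{\dist(x+sw(x),F)}{s}=0\quad\text{for all }x\in F.
\end{equation}
If $\sigma(x)<0$, condition~\eqref{eq:nagumo} follows from (c). Otherwise $\sigma(x)=0$ and $x\in A$. Put $x_s=\Phi^b_sx$. For small $s>0$, we have $x_s\in F$ by (b), and $\sigma(x_s)\ne0$ by finite type. Thus $\sigma(x_s)<0$ by (a). By (d), two cases remain.

Suppose that $L_w\sigma(x)<0$. The $w$-arcs from the points $x_s$ stay in $\{\sigma<0\}$ for a time independent of small $s$, so they stay in $F$ by (c). Letting $s\to0$ shows that a short $w$-arc from $x$ lies in $F$. This gives~\eqref{eq:nagumo}.

Suppose that $L_w\sigma(x)=0$. Lemma~\ref{lem:bend} gives $L_b^2\sigma(x)>0$. Together with $\sigma(x_s)<0$, this forces $L_b\sigma(x)<0$. For fixed $\theta>0$ and small $s>0$, uniformly in $0\le t\le s$,
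\[
\sigma(\Phi^w_tx_{\theta s})=\theta sL_b\sigma(x)+O(s^2)<0.
\]
By (c), the set $F$ contains
\[
\Phi^w_sx_{\theta s}=x+s\big(w(x)+\theta b(x)\big)+O(s^2).
\]
The lower limit in~\eqref{eq:nagumo} is thus at most $\theta\|b(x)\|$, and $\theta$ is arbitrary.

Hence neither $w$-arcs nor $b$-arcs in $O'$ can leave $F$. By (a), no path for $w$ in $O'$ leads from $F$ to $I$. By~\eqref{eq:outer}, $N\cap F$ is empty.
\end{proof}

\subsection{Covering the reach-avoid set}

\begin{lemma}[Extension]\label{lem:ext}
Let $a$ be admissible, and let $Q\subseteq\Rc(a;T,O)$ and $K\subseteq\Wc(T,O)$ be compact. Then some admissible $a'$ agrees with $a$ on $Q$ and satisfies $K\cup Q\subseteq\Rc(a';T,O)$.
\end{lemma}

\begin{proof}
Cover $K$ by finitely many compact sets, each steered to $T$ within $O$ by a single piecewise constant input. We treat them one at a time, adding each to $Q$ afterwards.

Let $N_0$ be one of them, with input values $u_1,\dots,u_\ell$. Let $N_j$ be its image at the end of the $j$-th time interval, so that $N_\ell\subseteq T$. If $N_j\subseteq\Omega=\Rc(a;T,O)$ for the current field $a$, then $N_{j-1}\subseteq\Rc(f+gu_j;\Omega,O)$. Lemma~\ref{lem:glue} with $O'=O$ gives a new field, unchanged on $Q$, that serves $N_{j-1}\cup Q$. Repeat for $j=\ell,\dots,1$.
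\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $X=W$. A trajectory in $S$ that ends in $T$ lies in $W$, so $\Wc(T,W)=W$. Choose compact sets $K_j\subseteq W$ whose interiors cover $W$, and start with $a_0=b$ and $Q_0=\emptyset$.

At stage $j$, Lemma~\ref{lem:ext} gives a field $a_j$ that agrees with $a_{j-1}$ on $Q_{j-1}$ and satisfies $K_j\cup Q_{j-1}\subseteq\Rc(a_j;T,W)$. Choose a compact set $Q_j\subseteq\Rc(a_j;T,W)$ that contains $Q_{j-1}$ and a path to $T$ from each point of $K_j$.

No later stage changes the feedback on $Q_j\supseteq K_j$. The feedbacks therefore converge to a smooth feedback $k_1$ on $W$, and all the chosen paths survive. Thus $\Rc(f+gk_1;T,W)=W$. Lemma~\ref{lem:cert} supplies the barrier pair, and Lemma~\ref{lem:hyst} gives the last claim.
\end{proof}

\begin{remark}[One Backup Controller]
The feedback $k_2$ may be a desired controller designed without regard to safety, as long as it satisfies Assumption~\ref{as:b}. A supervisor that switches between it and one well-chosen smooth backup controller can then recover every state that any input can recover. A larger library of backup controllers cannot enlarge this set.~\hfill$\bullet$
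\end{remark}

\section{Nested Logic with One Barrier Constraint}

We now pass from reaching a target to remaining safe for all time. Given a continuous desired controller $k_{\rm d}$, unrelated to $k_2$, consider the filter
\begin{equation}\label{eq:qp}
\begin{aligned}
k(x,q)=\argmin_{u\in U}\quad&\|u-k_{\rm d}(x)\|^2\\
\text{s.t.}\quad&\dot\psi_q(x,u)\ge-\gamma(\psi_q(x)-c),
\end{aligned}
\end{equation}
with the rule~\eqref{eq:hyst}. It enforces the $2$-choose-$1$ set
\[
\Cc_c=\big\{x\in W:\max\{\psi_1(x),\psi_2(x)\}\ge c\big\}.
\]
Here $\Cc_0=W$. The sets $\Cc_c$ with $c>0$ are compact, and every compact subset of $W$ lies in one of them.

\begin{theorem}[One-Bit Safety Filter]\label{thm:filter}
In the setting of Theorem~\ref{thm:main}, suppose that $T$ is nonempty and its closure is a compact subset of $W$. Then there are $c_0,\gamma>0$ such that the following holds for every $c\in[0,c_0]$ and every continuous $k_{\rm d}$.

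The controller $k(\cdot,q)$ is well defined and continuous on a neighborhood of
\[
\Gamma_q=\{x\in W:\psi_q(x)\ge c,\ \psi_{\bar q}(x)\le2\psi_q(x)\}.
\]
Every maximal solution that starts in $\Cc_c$, in a mode with $\psi_q\ge c$, exists for all $t\ge0$, stays in $\Cc_c$, and switches finitely often on bounded time intervals. If $c>0$, the times between switches have a uniform positive lower bound.
\end{theorem}

\begin{proof}
Let $2c_0>0$ be the minimum of $\min\{\psi_1,\psi_2\}$ on $\overline T$. Choose $\gamma$ such that $\gamma c_0>|\dot\psi_q(x,k_q(x))|$ on $\overline T$ for both modes. The input $k_q(x)$ satisfies the barrier constraint strictly on $\overline T$. It also does so on $\Gamma_q\setminus T$, where $\dot\psi_q(x,k_q(x))\ge\psi_q(x)>0$.

Strict feasibility persists on a neighborhood of $\Gamma_q$. There, mixing any feasible input with $k_q(x)$ shows that the feasible set is lower semicontinuous in $x$. Hence, as $x_j\to x$, the minimizers at $x_j$ are bounded, and each of their limit points is feasible and optimal at $x$. Uniqueness of the minimizer gives continuity.

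Switches increase $\psi_q$, so along every solution
\[
\psi_{q(t)}(x(t))\ge c+e^{-\gamma t}\big(\psi_{q(0)}(x(0))-c\big)>0.
\]
On a bounded time interval, motion in mode $q$ is thus confined to a compact subset of $\Gamma_q$, where $\log(\psi_1/\psi_2)$ changes at a bounded rate. Between consecutive switches, this quantity changes by at least $\log4$. This excludes accumulation of switches, and compactness excludes finite escape. For $c>0$, the sets $\Gamma_q$ are themselves compact, so the rate bound is uniform.
\end{proof}

The theorem applies to nested logic of any size and depth.

\begin{corollary}[Nested Logic]\label{cor:nested}
Let the pivot~\eqref{eq:pivot} be separately feasible, with $\Cc$ compact and $S=\{h>0\}$ nonempty. Let Assumption~\ref{as:b} hold. Then Theorem~\ref{thm:filter} applies with $W=\{h>0\}$. In particular, the filter~\eqref{eq:qp} with $c=0$ renders exactly this set forward invariant, from either initial mode.
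\end{corollary}

\begin{proof}
Write $m_J=\min_{k\in J}h_k$, and fix $x$ with $h(x)=0$. Near $x$, only alternatives with $m_J(x)=0$ can attain the maximum in~\eqref{eq:pivot}. Within each of them, only primitives that vanish at $x$ can attain the minimum. Definition~\ref{def:sep} therefore gives a neighborhood $V_x$ and numbers $\kappa_x,t_x>0$ with the following property. For each such $J$, a constant input increases $m_J$ at rate at least $\kappa_x$ for time $t_x$, from every point of $V_x$.

For $y\in V_x$, choose $J$ with $m_J(y)=h(y)$. The corresponding trajectory satisfies $h\ge h(y)+\kappa_xt$ on $[0,t_x]$.

Cover $\{h=0\}$ by finitely many $V_x$. Choose $\epsilon>0$ below $\max_{\Cc}h$ and below their numbers $\kappa_xt_x$, and so small that they cover $\{0\le h\le\epsilon\}$. Then every state of $S$ can be steered to $T=\{h>\epsilon\}$ within $S$. Thus $W=S$, and $\overline T$ is a nonempty compact subset of $W$.
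\end{proof}

Compared with~\eqref{eq:ccbf}, the corollary drops all compatibility between alternatives, allows input bounds, and uses one barrier inequality in place of $p$. It does so with one bit of memory, independently of $p$, $r$, and $n$.

\begin{remark}[Scope]
Corollary~\ref{cor:nested} concerns the open set $\{h>0\}$, and the controller need not extend continuously to its boundary. The size of the specification may also reappear in the complexity and steepness of $\psi_1$, $\psi_2$, and $k_1$, which we do not bound. When~\eqref{eq:ccbf} holds, the filter of~\cite{ong} has the advantage of being explicit.~\hfill$\bullet$
\end{remark}

\section{Safe Stabilization}

The gluing lemma also handles a shrinking sequence of targets. We call the origin \emph{locally asymptotically controllable} if every ball $B$ centered at it contains a smaller such ball whose points can be steered, within $B$, to every neighborhood of the origin.

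\begin{theorem}[Two-Mode Control Lyapunov Function]\label{thm:clf}
Let $S$ be an open set containing the origin, let Assumption~\ref{as:b} hold, and let the origin be locally asymptotically controllable. Let $W$ be the set of states that can be steered within $S$ to every neighborhood of the origin.

Then there are a feedback $k_1$ on $W\setminus\{0\}$ and continuous positive definite functions $V_1,V_2$ on $W$, smooth away from the origin and with compact sublevel sets, such that
\begin{equation}\label{eq:clf}
\dot V_q(x,k_q(x))\le-\tfrac12V_q(x)
\end{equation}
whenever $x\ne0$ and $V_q(x)\le2V_{\bar q}(x)$.
\end{theorem}

\begin{proof}
The set $W$ contains a ball around the origin. It equals $\Wc(B,S)$ for every such ball $B\subseteq W$, so it is open. Take $X=B_0=W$. Choose open balls $B_j$, $j\ge1$, centered at the origin, with radii tending to zero and $\overline B_j\subseteq B_{j-1}$. Choose them so that each point of $\overline B_j$ can be steered within $B_{j-1}$ to every neighborhood of the origin. Consider the following properties of a field $a$:
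\begin{align*}
(P_0)\quad&\Rc(a;B_1,W)=W,\\
(P_j)\quad&\overline B_j\subseteq\Rc(a;B_{j+1},B_{j-1}),\qquad j\ge1.
\end{align*}
Changing $a$ on a compact subset of $B_{j+1}$ preserves $(P_j)$, since paths can be stopped just after they enter that ball.

\emph{Step 1: The feedback.} Theorem~\ref{thm:main} with target $B_2$ gives a field $a_1$ with $(P_0)$ and $(P_1)$. Let $j\ge2$, and suppose that $a_{j-1}$ has $(P_0),\dots,(P_{j-1})$. Lemma~\ref{lem:ext} gives a field $e$ with $(P_j)$. Apply Lemma~\ref{lem:glue} with inner field $e$, outer field $a_{j-1}$, and
\[
(T,O,O')=(B_{j+1},B_{j-1},B_{j-2}),\qquad N=\overline B_{j-1},
\]
where $Q$ contains paths that witness $(P_j)$ for $e$.

The resulting field $a_j$ has $(P_j)$ because it agrees with $e$ on $Q$. It has $(P_{j-1})$ by the conclusion for $N$. It keeps the earlier properties because it differs from $a_{j-1}$ only on a compact subset of $B_{j-1}$. The fields $a_j$ are eventually constant near each point of $W\setminus\{0\}$, so they converge to an admissible field $a=f+gk_1$ there.

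\emph{Step 2: The functions.} For each $j\ge0$, the field $a_{j+1}$ has $(P_j)$ and agrees with $a$ outside $B_{j+1}$. Lemma~\ref{lem:cert} thus gives a pair $\psi^j$ that satisfies~\eqref{eq:pair} for $(v_1,v_2)=(a,b)$ on $W\setminus B_{j+1}$. For $j=0$, we take it positive on $W$. For $j\ge1$, we take it positive on $\overline B_j$ and compactly supported in $B_{j-1}$.

Multiply $\psi^j$ by a cutoff that vanishes on $\overline B_{j+2}$ and equals one near the complement of $B_{j+1}$. Write $A_j=\overline B_j\setminus B_{j+1}$ for $j\ge1$. The pair $\psi^j$ remains positive on $A_j$, and $\psi^0$ remains positive on $W\setminus B_1$. On $W\setminus\{0\}$, the pair $\psi^j$ can violate~\eqref{eq:pair} only in the compact shell $A_{j+1}$, and only by some finite amount $M_j$.

Set $\kappa_0=1$, and choose $\kappa_{j+1}>0$ successively so that
\[
\kappa_{j+1}\psi_q^{j+1}\ge\max\{2\kappa_jM_j,\,j\}\quad\text{on }A_{j+1},\quad q=1,2.
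\]
The sums $\psi_q=\sum_j\kappa_j\psi^j_q$ are locally finite and positive on $W\setminus\{0\}$, and they tend to infinity at the origin. The violation by each term is at most half of the next term. Therefore
\begin{equation}\label{eq:sum}
L_{v_q}\psi_q\ge\tfrac52\psi_q-\psi_{\bar q}\quad\text{on }W\setminus\{0\}.
\end{equation}
Define $V_q=1/\psi_q$ and $V_q(0)=0$. Outside a compact subset of $W$ we have $\psi_q=\psi_q^0$, so the sublevel sets of $V_q$ are compact. Finally,~\eqref{eq:sum} gives~\eqref{eq:clf}.
\end{proof}

Thus $\min\{V_1,V_2\}$ is a CLF on $W$. Apply $u=k_q(x)$, and switch whenever $V_q\ge2V_{\bar q}$. After time $t$ and $j$ switches, $V_q$ is at most $2^{-j}e^{-t/2}$ times its initial value. The origin is therefore stable. Every maximal solution in $W\setminus\{0\}$ stays in a compact subset of $S$ and tends to the origin, possibly in finite time. When $S=\R^n$ and the system is globally asymptotically controllable, the result is global. We do not claim that $k_1$ is continuous at the origin.

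\section{Examples}

The first example shows that the bit of memory cannot be removed from Corollary~\ref{cor:nested}.

\begin{example}[Passing an Obstacle]
Write $x=e^z(\cos\theta,\sin\theta)\in\R^2\setminus\{0\}$, and consider $\dot x=(-x_2,x_1)+ux$ with $|u|\le2$. Then $\dot\theta=1$ and $\dot z=u$, and Assumption~\ref{as:b} holds with $k_2=0$. Let $h=\min\{h_1,\max\{h_2,h_3\}\}$, where
\[
h_1=4-z^2,\quad h_2=z-\cos\theta,\quad h_3=-z-\cos\theta.
\]
Near the origin, modify the primitives to be smooth while keeping $h_1<0$. The safe set is an annulus with the obstacle $|z|<\cos\theta$ removed.

The alternatives are $\{1,2\}$ and $\{1,3\}$, and the two primitives of an alternative never vanish together. The inputs $-z$, $2$, and $-2$ strictly increase $h_1$, $h_2$, and $h_3$ on their respective zero sets. Hence Corollary~\ref{cor:nested} applies. Condition~\eqref{eq:ccbf} fails at $(\theta,z)=(-\pi/2,0)$, where $h_2=h_3=0$ and $\dot h_2+\dot h_3=-2$.

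In fact, no locally Lipschitz memoryless controller keeps $\{h>0\}$ invariant. Otherwise, follow each point of the connected set $\{h>0,\ -\pi\le\theta\le0\}$ until $\theta=0$. The final value of $z$ would be continuous, nowhere zero, and of both signs, which is impossible.~\hfill$\bullet$
\end{example}

The second example shows that, without Assumption~\ref{as:b}, no fixed number of modes can replace two in Theorem~\ref{thm:main}.

\begin{example}[Unavoidable Common Equilibria]
Consider the state $(Z,y)\in\R^{d\times d}\times\R^d$, with $\dot Z=0$, $\dot y=Zu$, and $u\in\R^d$. Let $S$ be the whole space and $T=\{\|y\|>1\}$. For every unit vector $z$, the input $u=z$ steers $(zz^\top,0)$ to $T$.

Given feedbacks $k_1,\dots,k_{d-1}$, the map
\[
z\mapsto\big(z^\top k_i(zz^\top,0)\big)_{i=1}^{d-1}
\]
is continuous and odd from the unit sphere of $\R^d$ to $\R^{d-1}$. It has a zero by the Borsuk--Ulam theorem. The corresponding state lies in $\Wc(T,S)\setminus T$ and is an equilibrium of all $d-1$ closed loops, so no switching among them takes it to $T$.~\hfill$\bullet$
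\end{example}

\section{Conclusion}

For smooth control-affine systems with closed convex inputs and a feedback with at most countably many equilibria, hysteresis between two smooth feedbacks recovers the entire reach-avoid set. Compact, separately feasible nested specifications can therefore be enforced on $\{h>0\}$ with one barrier constraint and one bit of memory. Under local asymptotic controllability, two modes also achieve safe stabilization on the largest possible region. It remains open how to compute these certificates efficiently, and how their gradients and switching rates must grow with the size of the specification.

\end{document}
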